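# Sharp Approximation Exponents for Observable Neural ODEs under Hidden Effect Modification

Claude

*Autonomous unpublished manuscript*

## Abstract

Observable Neural ODEs (ObsNODEs) forecast potential outcomes with latent dynamics in triangular normal form, which makes the latent state observable by construction. We ask what this constraint costs when patients who look alike respond differently to treatment.

We show that every ObsNODE obeys a short-time parallel-trends inequality, which rules out an exact representation of such hidden effect modification. Nevertheless, ObsNODEs with $4\lceil d_x/d_y\rceil+1$ blocks approximate every smooth system with $d_x$ states and $d_y$ outputs, observable or not, uniformly over all measurable treatment paths on a finite horizon.

The cost is stiffness, a scaled Lipschitz constant $\Lambda$. If the hidden modifier first enters the $r$-th derivative of the outcome, the best error with $m$ blocks is at least of order $\Lambda^{-r}$ and at most of order $\Lambda^{-r+O(1/m)}$. For a standard dose-response model with $r=1$, no fixed number of blocks attains the limiting rate.

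Without a bound on stiffness, the ObsNODE hypothesis therefore cannot be tested under Gaussian measurement noise, and it cannot justify narrower prediction regions.

## 1 Introduction

Individual causal forecasts matter because patients differ in their response to treatment. These differences often depend on unmeasured quantities, such as the drug sensitivity of a tumor.

Wendland, Freitag and Kschischo (2026) base causal forecasting on observability of a latent state. Their ObsNODE architecture enforces this property through a triangular normal form. They justify its expressiveness by classical theorems that transform certain observable systems into this form. Those theorems do not say what the architecture can learn when their hypotheses fail. As we show, they fail for the tumor simulator on which ObsNODEs were evaluated.

We determine the approximation power of the architecture without assuming that the true system is observable. An ObsNODE can store hidden variables in a small, rapid oscillation of its own output, and this makes it universal. When a hidden variable modifies the treatment effect, fast latent dynamics are also necessary. A single integer governs the trade-off between accuracy and speed.

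**Contributions.** (i) We prove a parallel-trends inequality for all ObsNODEs and derive error lower bounds that hold for any encoder and any network size. (ii) We prove universality with a latent dimension independent of the accuracy, determine the optimal approximation exponent, and show that it need not be attained. (iii) We show that near a generic state every smooth system is either represented exactly or covered by these bounds. (iv) We derive consequences for testing and prediction.

## 2 Problem statement

Let time zero be the decision time. The true system is

$$\dot x=f(x,a),\qquad y=h(x)\in\mathbb R^{d_y},\qquad x(0)\in K\subset\mathbb R^{d_x}.\tag{1}$$

Patient-specific parameters are constant components of $x$. The set $K$ and the treatment set $\mathcal A\subset\mathbb R^{d_a}$ are compact. A treatment path is any measurable map $a:[0,T]\to\mathcal A$, and $y(t;x,a)$ is the potential outcome from initial state $x$.

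We assume that $h$ is smooth, that $f$ and all its $x$-derivatives are jointly continuous, and that $f$ is Lipschitz in $x$ uniformly in $a$. The set $\mathcal R$ of states reachable from $K$ within time $T$ is then bounded. We write $\nu=\lceil d_x/d_y\rceil$, and $\|\cdot\|_\tau$ denotes the supremum norm on $[0,\tau]$.

An ObsNODE with $m$ blocks $z_i\in\mathbb R^{d_y}$ is a system

$$\dot z_i=z_{i+1}+\phi_i(z_1,\dots,z_i,a),\quad 1\le i\le m,\qquad z_{m+1}=0,\qquad \hat y=z_1,\tag{2}$$

with continuous $\phi_i$. It has **stiffness** at most $\Lambda$ if, for all $i,z,z',a$,

$$|\phi_i(z,a)-\phi_i(z',a)|\le\sum_{j\le i}\Lambda^{i-j+1}|z_j-z_j'|.\tag{3}$$

We study the best achievable forecast error

$$\mathcal E_m(\Lambda)=\inf_{\phi,E}\ \sup_{x\in K}\ \sup_a\ \big\|y(\cdot\,;x,a)-\hat y(\cdot\,;E(x),a)\big\|_T .$$

The infimum runs over all models (2) satisfying (3) and all encoders $E:K\to\mathbb R^{md_y}$. The encoder sees the true state, so lower bounds are not caused by a lack of information. Upper bounds transfer to conditional potential-outcome distributions, in Wasserstein distance, by applying $E$ to the filtering distribution of $x(0)$. Requiring the $\phi_i$ to be ReLU networks changes only constants (Appendix A.3).

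## 3 Preliminaries

### 3.1 Stiffness and triangular systems

Stiffness has units of inverse time. If every $\phi_i$ is $\ell$-Lipschitz in $z$, the stiffness is at most $\max(1,\ell)$.

We use the high-gain coordinates $\zeta_i=\lambda^{1-i}z_i$ (Gauthier et al., 1992). If the vector field of (2) is $C\lambda$-Lipschitz in these coordinates, with $C\ge1$, its stiffness is at most $C\lambda$. Appending a block that is identically zero shows that $\mathcal E_m$ is nonincreasing in $m$.

**Lemma 3.1.** *Let $\tau\le1$, and let $e_1,\dots,e_j$ be absolutely continuous on $[0,\tau]$ and vanish at $0$. Suppose that, almost everywhere,*

$$|\dot e_i-e_{i+1}|\le C\sum_{k\le i}|e_k|\quad(i<j),\qquad |\dot e_j-v|\le C\tau,\qquad |v|\le C.$$

*Then, with implied constants depending only on $C$ and $j$,*

$$e_i(t)=\int_0^t\frac{(t-s)^{j-i}}{(j-i)!}\,v(s)\,ds+O(\tau^{j-i+2}).$$

*Proof.* The case $i=j$ is immediate. If the claim holds for $i+1$, then $e_{i+1}=O(\tau^{j-i})$. Grönwall's inequality for the first $i$ equations gives $e_1,\dots,e_i=O(\tau^{j-i+1})$. Thus $\dot e_i=e_{i+1}+O(\tau^{j-i+1})$, and integration gives the claim for $i$. ∎

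### 3.2 Treatment effects on outcome derivatives

Fix a baseline treatment $b\in\mathcal A$ and define

$$h_1=h,\qquad h_{i+1}=Dh_i\,f(\cdot,b),\qquad g_i(x,a)=Dh_i(x)\big(f(x,a)-f(x,b)\big).$$

The map $H_i=(h_1,\dots,h_i)$ lists the outcome and its first $i-1$ derivatives under baseline treatment. Along every solution of (1),

$$\tfrac{d}{dt}h_i(x)=h_{i+1}(x)+g_i(x,a).\tag{4}$$

Hence $g_i$ is the instantaneous treatment effect at level $i$. The classical normal form arises when each $g_i$ depends on $x$ only through $H_i(x)$ (Gauthier and Bornard, 1981).

## 4 Approximation by Observable Neural ODEs

### 4.1 The optimal approximation exponent

For an integer $r\ge1$, the following assumptions say that a hidden variable first modifies the treatment effect at level $r$.

**Assumption 4.1.** For each $i<r$, we have $g_i(x,a)=\gamma_i(H_i(x),a)$ on $\mathcal R\times\mathcal A$. Here $\gamma_i$ is continuous on $\mathbb R^{id_y}\times\mathcal A$ and Lipschitz in its first argument, uniformly in $a$.

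**Assumption 4.2.** There are $x,x'\in K$ and $a^*\in\mathcal A$ with $H_r(x)=H_r(x')$ and $g_r(x,a^*)\ne g_r(x',a^*)$.

If both hold, we say that the system has **hidden effect modification of order $r$**. Order one means that two patients with the same current outcome have different instantaneous treatment effects.

**Theorem 4.3.**

*(i) Under Assumption 4.1, let $L\ge\max(1,r-1)$ be an integer and $m\ge(L+1)(2\nu+r-1)+1$. There is a constant $C$ such that, for all large $\Lambda$,*

$$\mathcal E_m(\Lambda)\le C\,\Lambda^{-rL/(L+1)}.$$

*The bound is achieved with a smooth encoder.*

*(ii) Under Assumptions 4.1 and 4.2, for every $m$ there is $c_m>0$ such that*

$$\mathcal E_m(\Lambda)\ge c_m\,\Lambda^{-r}\qquad\text{for all }\Lambda\ge1.$$

*Consequently, $r$ is the supremum of the exponents $s$ for which $\mathcal E_m(\Lambda)=O(\Lambda^{-s})$ holds for some $m$.*

*(iii) The supremum need not be attained. The dose-response model*

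$$\dot y=\frac12-\frac{a}{a+\beta},\qquad\dot\beta=0,\qquad y(0)=0,\quad\beta\in[1,2],\quad a\in[0,4],\quad T=1,\tag{5}$$

*has order one, and $\Lambda\,\mathcal E_m(\Lambda)\to\infty$ as $\Lambda\to\infty$ for every $m$.*

**Remark 4.4 (Universality).** Assumption 4.1 is empty for $r=1$. Taking $L=1$ gives, for every system (1),

$$\mathcal E_{4\nu+1}(\Lambda)=O(\Lambda^{-1/2}).$$

For continuous encoders, this number of blocks is optimal up to a constant factor. If $m<\nu$ and $K$ is the unit ball, the Borsuk–Ulam theorem gives antipodal unit vectors with the same encoding. For an observable linear system, their outcome paths are at least a fixed distance apart.

Locally, the theorem covers all generic cases in which there is an error to bound.

**Proposition 4.5.** *For every system (1), there is an open dense set of states $x_0$ with the following property. For all sufficiently small closed balls $K$ centered at $x_0$ and all sufficiently small $T$, either an ObsNODE with $d_x$ blocks and finite stiffness represents the system exactly, or the system has hidden effect modification of some order $r\le d_x-1$.*

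We prove part (ii) of the theorem in Section 4.2 and part (i) in Section 4.3. Part (iii) and Proposition 4.5 are proved in Appendices A.1 and A.2.

### 4.2 Parallel trends and the lower bound

For two latent states $z,z'$, let $D_a=\hat y(\cdot\,;z,a)-\hat y(\cdot\,;z',a)$ be the gap between their forecasts under the path $a$. Over short times, treatment can change this gap only by a small fraction.

**Theorem 4.6 (Parallel trends).** *There is $C_m\ge1$, depending only on $m$, with the following property. For every ObsNODE of stiffness at most $\Lambda$, all states $z,z'$, all paths $a,a'$, and $0<\tau\le1/(C_m\Lambda)$,*

$$\|D_{a'}-D_a\|_\tau\le C_m\Lambda\tau\,\|D_a\|_\tau,\tag{6}$$

$$\sum_i\tau^{i-1}|z_i-z_i'|\le C_m\|D_a\|_\tau.\tag{7}$$

*Proof.* Let $\kappa=\Lambda\tau\le1/m$. For the two solutions under $a$, put $e_i(s)=\tau^{i-1}(z_i(\tau s)-z_i'(\tau s))$ on $[0,1]$, and write $|e|_1=\sum_i|e_i|$. By (3),

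$$\dot e_i=e_{i+1}+\rho_i,\qquad|\rho_i|\le\kappa|e|_1.$$

Hence $|\dot e|_1\le2|e|_1$ and $|e(s)|_1\le\exp(2)\,|e(0)|_1$. Repeated integration gives

$$e_1(s)=p(s)+\sum_i\int_0^s\frac{(s-t)^{i-1}}{(i-1)!}\rho_i(t)\,dt,\qquad p(s)=\sum_ie_i(0)\frac{s^{i-1}}{(i-1)!}.$$

The remainder is at most $13\kappa|e(0)|_1$. Equivalence of norms on polynomials gives $|e(0)|_1\le B_m\|p\|$, where $\|p\|$ is the supremum on $[0,1]$ and $B_m$ depends only on $m$. Thus

$$\sup_{s\le1}|D_a(\tau s)-p(s)|\le13B_m\kappa\|p\|.$$

The polynomial $p$ does not depend on the treatment, so the same estimate holds for $a'$. With $C_m=\max(m,52B_m)$ we get $\|p\|\le2\|D_a\|_\tau$, and both inequalities follow. ∎

*Proof of Theorem 4.3(ii).* Take $x,x',a^*$ from Assumption 4.2. For a constant treatment $a\in\{b,a^*\}$, let $\Delta_a$ be the gap between the two true outcomes.

By (4) and Assumption 4.1, Lemma 3.1 applies to $e_i=h_i(x(t))-h_i(x'(t))$, $i\le r$, with the constant forcing

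$$v_a=h_{r+1}(x)-h_{r+1}(x')+g_r(x,a)-g_r(x',a).$$

It gives $\Delta_a(t)=v_at^r/r!+O(t^{r+1})$. Since $g_r(\cdot,b)=0$, we have $v_{a^*}\ne v_b$. There are therefore $\alpha,\alpha'>0$ and $\tau_0\in(0,T]$ such that

$$\|\Delta_{a^*}-\Delta_b\|_\tau\ge\alpha\tau^r,\qquad\|\Delta_b\|_\tau\le\alpha'\tau^r\qquad(\tau\le\tau_0).$$

Set $\kappa=\min\{\tau_0,\,1/C_m,\,\alpha/(2\alpha'C_m)\}$ and $\tau=\kappa/\Lambda$. If an ObsNODE of stiffness at most $\Lambda$ has error $\varepsilon$, then (6), applied to $E(x)$ and $E(x')$, yields

$$\alpha\tau^r-4\varepsilon\le C_m\kappa(\alpha'\tau^r+2\varepsilon)\le\tfrac12\alpha\tau^r+2\varepsilon.$$

Thus $\varepsilon\ge\alpha\kappa^r\Lambda^{-r}/12$. ∎

### 4.3 Construction of the approximating ObsNODE

We store the true state in the amplitudes of small oscillations of $\hat y$. Triangularity allows us to read these amplitudes from early blocks and update them through later blocks. Each update disturbs the reading, and successive layers correct this disturbance.

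*Proof of Theorem 4.3(i).* Put $N=r+2\nu$. It suffices to treat $m=N+L(N-1)$.

By adding constant states and translating, assume $d_x=\nu d_y$ and $\mathcal R\subset[2,\infty)^{d_x}$. Let $u=h_{r+1}+g_r$. Multiply $f$ and $u$ by a smooth cutoff that equals one on $\mathcal R$ and has compact support in $(1,\infty)^{d_x}$.

For large $\lambda$, define

$$\theta=\lambda^{-r/(L+1)},\qquad\delta=\theta^L.$$

Since $L+1\ge r$,

$$\theta\lambda\ge1,\qquad\delta\le\lambda^{1-r}=\theta\lambda\delta.\tag{8}$$

Below, constants are independent of $\lambda$, the initial state and the treatment path, and $\|\cdot\|=\|\cdot\|_T$.

**Step 1: The linear part.** Let

$$q(s)=s^r\prod_{j=1}^{\nu}(s^2+j^2),\qquad\chi(s)=q(s)(s+1)^{L(N-1)}.$$

Let $A$ be the block companion matrix of $\chi$ on $Z=(\mathbb R^{d_y})^m$. Thus $(A\zeta)_i=\zeta_{i+1}$ for $i<m$, and $d\zeta/ds=A\zeta$ is the first-order form of $\chi(d/ds)\zeta_1=0$.

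If $\chi_0$ is a monic divisor of $\chi$ of degree $k$, then $\ker\chi_0(A)$ consists of the vectors of initial derivatives of the solutions of $\chi_0(d/ds)\zeta_1=0$. Existence and uniqueness for this equation give:

$$\text{projection onto the first $k$ blocks is an isomorphism }\ker\chi_0(A)\to(\mathbb R^{d_y})^k.\tag{9}$$

Set $V=\ker q(A)$ and $W_l=\ker(A+I)^{l(N-1)}$. Then $0=W_0\subset\dots\subset W_L$ and $Z=V\oplus W_L$.

An element of $V$ corresponds to a function

$$\sum_{i=1}^r\xi_i\frac{s^{i-1}}{(i-1)!}+\operatorname{Re}\sum_{j=1}^{\nu}c^{(j)}\exp(\mathrm ijs),\qquad\xi_i\in\mathbb R^{d_y},\quad c^{(j)}\in\mathbb C^{d_y}.$$

List the entries of the $c^{(j)}$ as $c\in\mathbb C^{d_x}$, and let $\omega_k$ be the frequency of $c_k$. In the coordinates $v=(\xi,c)$, the matrix $A$ sends $\xi$ to $(\xi_2,\dots,\xi_r,0)$ and $c_k$ to $\mathrm i\omega_kc_k$. The element $(\xi,0)$ is the vector $\bar\xi=(\xi_1,\dots,\xi_r,0,\dots,0)\in Z$.

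**Step 2: Reading and writing.** For $1\le l\le L$, put $k_l=l(N-1)+1=N+(l-1)(N-1)$.

By (9), exactly one element of $V\oplus W_{l-1}$ has the same first $k_l$ blocks as a given $\zeta\in Z$. Let $R_l\zeta$ be its $V$-component. The linear map $R_l$ depends only on the first $k_l$ blocks. It is the identity on $V$ and vanishes on $W_{l-1}$.

Likewise, exactly one element of $W_l$ has the same first $k_l-1$ blocks as a given $v\in V$. Subtract it from $v$ to obtain $P_lv$. Then $P_lv-v\in W_l$, and the first $k_l-1$ blocks of $P_lv$ vanish.

**Step 3: An exact model on $V$.** Define $\Gamma:Z\times\mathcal A\to V$ by its blocks

$$\Gamma_i(\zeta,a)=\lambda^{1-i}\gamma_i(\zeta_1,\lambda\zeta_2,\dots,\lambda^{i-1}\zeta_i,a)\quad(i<r),\qquad\Gamma_i=0\quad(i\ge r).$$

Its Lipschitz constant in $\zeta$ is $O(1)$.

Let $X(c)=(|c_k|/\delta)_k$. Define $J(c,a)\in V$ to have $\xi_r$-coordinate $\lambda^{1-r}u(X(c),a)$, all other $\xi$-coordinates zero, and $c$-coordinates

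$$\delta f_k(X(c),a)\,c_k/|c_k|.$$

Because of the cutoff, the last expression vanishes for $0<|c_k|\le\delta$. Extended by zero, it has Lipschitz constant $O(1)$ in $c$.

Put $G(v,a)=\Gamma(\bar\xi,a)+J(c,a)$. By (8),

$$|J|\le C\theta\lambda\delta,\qquad\operatorname{Lip}_vG\le C\theta\lambda.\tag{10}$$

For every true trajectory, (4) and Assumption 4.1 show that

$$\xi_i^*(t)=\lambda^{1-i}h_i(x(t)),\qquad c_k^*(t)=\delta\,x_k(t)\exp(\mathrm i\omega_k\lambda t)$$

defines a solution $v^*$ of $\dot v=\lambda Av+G(v,a)$.

**Step 4: The triangular model.** Put $G_0=\Gamma(\zeta,a)$ and $G_l=G(R_l\zeta,a)$ for $l\ge1$. Consider

$$\dot\zeta=\lambda A\zeta+G_0+\sum_{l=1}^LP_l(G_l-G_{l-1}),\qquad\zeta(0)=v^*(0).\tag{11}$$

The $l$-th summand depends only on the first $k_l$ blocks and acts only on blocks of index at least $k_l$. The term $G_0$ is triangular by definition. Hence (11) has the form (2) in the variables $z_i=\lambda^{i-1}\zeta_i$.

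By (10), its stiffness is at most $C_0\lambda$ for a constant $C_0$. Its initial state is a smooth function of $x(0)$.

**Step 5: The reading error.** The $V$-components in (11) telescope. The solution is therefore $\zeta=v+w_1+\dots+w_L$, with $v=(\xi,c)\in V$ and $w_l\in W_l$ given by

$$\dot v=\lambda Av+G(R_L\zeta,a),\qquad\dot w_l=\lambda Aw_l+(P_l-I)(G_l-G_{l-1}),\tag{12}$$

where $v(0)=v^*(0)$ and $w_l(0)=0$.

Since $A$ rotates $c$ and the forcing of $c$ is $O(\delta)$, we have $\|c\|\le C\delta$. On $W_L$ the only eigenvalue of $A$ is $-1$, so

$$\|w_l\|\le C\lambda^{-1}\|G_l-G_{l-1}\|.\tag{13}$$

Let $S_l=\sum_{j\ge l}\|w_j\|$. By Step 2, $R_l\zeta-v=\sum_{j\ge l}R_lw_j$, and hence $\|R_l\zeta-v\|\le CS_l$.

For $l\ge2$, (10) and (13) now give $\|w_l\|\le C\theta S_{l-1}$. For $l=1$, write

$$G_1-G_0=\big[G(R_1\zeta,a)-G(v,a)\big]+J(c,a)+\big[\Gamma(\bar\xi,a)-\Gamma(\zeta,a)\big].$$

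Since $\|\zeta-\bar\xi\|\le C(\delta+S_1)$ and $\theta\lambda\ge1$, this gives $\|w_1\|\le C\theta(\delta+S_1)$.

Summing these estimates yields

$$S_1\le C\theta(\delta+S_1),\qquad S_l\le C\theta S_{l-1}\quad(l\ge2).$$

For large $\lambda$, the first inequality implies $S_1\le C\theta\delta$. Therefore

$$\|R_L\zeta-v\|\le CS_L\le C\theta^L\delta=C\delta^2.\tag{14}$$

**Step 6: The outcome error.** Compare the equations for $c$ and $c^*$. Rotation preserves norms, so (14) gives

$$|c(t)-c^*(t)|\le C\int_0^t\big(|c-c^*|+\delta^2\big)\,ds.$$

Thus $\|c-c^*\|\le C\delta^2$. The $c$-coordinate $\hat c$ of $R_L\zeta$ consequently satisfies $X(\hat c)=x(t)+O(\delta)$.

Put $e_i=\lambda^{i-1}\xi_i-h_i(x(t))$ for $i\le r$. By (4), (12) and (14),

$$\dot e_i=e_{i+1}+O\big(|e|+\lambda^{r-1}\delta^2\big)\quad(i<r),\qquad\dot e_r=u(X(\hat c),a)-u(x,a)=O(\delta).$$

Since $e(0)=0$ and $\lambda^{r-1}\delta\le1$, Grönwall's inequality gives $\|e\|\le C\delta$. Finally,

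$$\|\hat y-y\|\le\|e_1\|+C(\|c\|+S_1)\le C\delta.$$

Choosing $\lambda=\Lambda/C_0$ completes the proof. ∎

### 4.4 Consequences for testing and prediction

Consider $n$ independent patients with initial states in $K$, each measured at $k$ fixed visits in $[0,T]$. A measurement is the sum of the outcome, an exogenous hidden disturbance, and independent $\mathcal N(0,\sigma^2I)$ noise with $\sigma>0$. The treatment until the next visit is drawn by a fixed rule that may depend on the record so far and on the disturbances. In the next statement, a *candidate* is any ObsNODE with $4\nu+1$ blocks and finite stiffness, together with any initial distribution.

**Corollary 4.7.** *Let (1) be arbitrary.*

*(a) A test that rejects with probability at most $\alpha$ under every candidate also rejects with probability at most $\alpha$ under (1).*

*(b) A closed prediction region for a patient's potential outcome that has coverage at least $1-\alpha$ under every candidate also has coverage at least $1-\alpha$ under (1).*

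*Proof.* By Remark 4.4, choose a candidate with error at most $\varepsilon$, initialized at $E(x)$ with $x$ drawn from the true initial distribution.

Condition on the initial states and disturbances. Given the same past record, the two models have the same treatment kernel and Gaussian measurement kernels whose means differ by at most $\varepsilon$. The chain rule bounds the Kullback–Leibler divergence by $nk\varepsilon^2/(2\sigma^2)$. By Pinsker's inequality, the joint laws of the states $x$ and the records are within $\varepsilon\sqrt{nk}/(2\sigma)$ in total variation. Letting $\varepsilon\to0$ proves (a).

In (b), the true potential outcome lies within distance $\varepsilon$ of the region with probability at least $1-\alpha-\varepsilon\sqrt{nk}/(2\sigma)$. Let $\varepsilon\to0$ and use closedness. ∎

Uniformity over treatment paths is what allows adaptive regimes in this argument.

## 5 Examples

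In each example, the baseline is $b=0$, a positive dose is allowed, and $K$ contains two states that differ only in the constant parameter $\beta$. Where necessary, $f$ is modified away from $\mathcal R$ to meet the conditions of Section 2.

### 5.1 Tumor growth with individual drug sensitivity

**Model:** Without process noise and radiotherapy, the tumor volume in the simulator of Wendland et al. (2026) follows

$$\dot y=\big(\rho\log(y_{\max}/y)-\beta a\big)y,\qquad y>0,$$

with patient-specific $\rho$ and $\beta$.

**Results:** Here $g_1=-\beta ay$, so the order is one. Observing body weight as well does not change this. An unconstrained latent ODE represents the model exactly with a fixed Lipschitz constant. An ObsNODE with a fixed number of blocks needs stiffness at least of order $1/\varepsilon$ to achieve error $\varepsilon$.

### 5.2 An observable system with no exact representation

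**Model:** Treatment slows an individual rate of progression: $\dot y=\beta\exp(-a)$.

**Results:** Under every bounded treatment path and for every $t>0$,

$$\beta=\frac{y(t)-y(0)}{\int_0^t\exp(-a(s))\,ds}.$$

The system is therefore uniformly observable. However, $g_1=\beta(\exp(-a)-1)$, so its order is one. Uniform observability of the true system does not remove the lower bound.

### 5.3 Delayed treatment effects

**Model:** Treatment acts through $r$ integrations: $y^{(r)}=\beta a$.

**Results:** Here $d_x=r+1$, $g_i=0$ for $i<r$, and $g_r=\beta a$. The optimal exponent is $r$, so the bound $r\le d_x-1$ in Proposition 4.5 is sharp.

## 6 Related Work

Exact transformation into triangular form goes back to Gauthier and Bornard (1981) and Gauthier et al. (1992), for uniformly observable single-output systems that are affine in the input. Gauthier and Kupka (2001) treat more general input dependence, and Hammouri and Farza (2003) treat several outputs.

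The closest work is Bernard et al. (2017). They allow additional latent dimensions, obtain partially triangular forms, and show that Lipschitz continuity can fail at singular points. Assumption 4.1 is a Lipschitz version of their partial triangularity, and Assumption 4.2 corresponds to the failure of their Property $\mathcal A(r)$. Hammouri (2026) gives a condition for a global injective transformation. These results concern exact representation under observability hypotheses. Theorem 4.3 applies without such hypotheses and identifies the first level at which triangularity fails as an approximation exponent. We know of no earlier density theorem or rate for the class (2) with general targets.

Universality is known for controlled Neural ODEs (Jha and George, 2026) and for neural oscillators, which also use oscillations as memory (Lanthaler et al., 2023). Those architectures do not impose a triangular normal form. Buisson-Fenet et al. (2023) use observer theory to design encoders for latent Neural ODEs, assuming that the system is observable.

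Recovering hidden information from a small output ripple is the idea behind signal injection (Combes et al., 2016). There, the input of a physical system is perturbed. Here, the treatment is arbitrary and the model generates the ripple itself. The layers in (11) follow the general principle of defect correction (Stetter, 1978). The passage from density to untestability follows Bahadur and Savage (1956); Canay et al. (2013) apply it to identification conditions for instrumental variables.

## 7 Conclusion and Limitations

ObsNODEs are universal on finite horizons, with a latent dimension that does not depend on the accuracy. Under hidden effect modification of order $r$, no ObsNODE of finite stiffness is exact, and the optimal approximation exponent is $r$. Under Gaussian measurement noise, the normal form alone does not narrow valid prediction regions. A quantitative restriction, such as bounded stiffness, is needed for that, and bounded stiffness imposes parallel trends over short times.

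The exponent is sharp as a supremum over the number of blocks. We have not determined the exact rate for fixed $m$, and the constants depend on $m$. Proposition 4.5 is local and excludes singular states. The results concern deterministic dynamics and direct ODE forecasts. They do not cover forecasts that repeatedly re-encode their own predictions, and they do not show that training finds the constructed models.

## A Technical Appendix

### A.1 Proof of Theorem 4.3(iii)

Write $u_\beta(a)=\frac12-\frac a{a+\beta}$. Then $|u_\beta|\le\frac12$ and $u_\beta(4)<0<u_\beta(0)$. With $b=0$, we have $g_1=-a/(a+\beta)$, so (5) has order one.

Suppose that $\Lambda_k\mathcal E_m(\Lambda_k)<B$ along a sequence $\Lambda_k\to\infty$. We will place all the functions $u_\beta$ in countably many finite-dimensional spaces, which is impossible.

**Step 1: A limiting model.** Choose models with error at most $B/\Lambda_k$, and replace $z_i(t)$ by $\Lambda_k^{2-i}z_i(t/\Lambda_k)$. This gives ObsNODE vector fields $F^k$ of stiffness at most one and initial states $E^k(\beta)$ such that, for every treatment path,

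$$\Big|z_1(t)-\int_0^tu_\beta(a(s))\,ds\Big|\le B\qquad(0\le t\le\Lambda_k).$$

Translations of $z_2,\dots,z_m$ preserve (2) and (3). We may thus assume that these coordinates of $E^k(1)$ vanish. For large $k$, the outputs are bounded by $B+1$ on $[0,2]$, so (7) bounds $E^k(\beta)$ uniformly in $k$ and $\beta$.

Let $z(s)$ be the solution from $E^k(1)$ under a constant dose $a$. Applying (7) to the states $z(s)$ and $z(0)$ bounds their distance uniformly for $s\le1$. The identity

$$F^k(z(0),a)=z(1)-z(0)-\int_0^1\big[F^k(z(s),a)-F^k(z(0),a)\big]\,ds$$

then bounds $F^k(z(0),a)$ uniformly in $k$.

Let $Q=\mathbb Q\cap[0,4]$. By the Arzelà–Ascoli theorem and a diagonal argument, a subsequence of $F^k(\cdot,a)$ converges locally uniformly for every $a\in Q$. The limit $F$ has the form (2), with functions $\phi_i$ satisfying (3) for $\Lambda=1$. It does not depend on $\beta$. Inequality (7) holds for it under constant doses in $Q$.

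A *mixed path* is a measurable family $\mu(t)$ of probability vectors on a finite subset of $Q$. It drives the system

$$\dot y=\langle\mu,u_\beta\rangle,\qquad\dot z=\langle\mu,F(z,\cdot)\rangle.$$

We use the standard relaxation theorem (Warga, 1972): for finitely many Lipschitz vector fields, every trajectory of a measurable convex combination is a uniform limit, on bounded intervals, of trajectories that start at the same point and switch finitely often between the fields.

Fix $\beta$. Let $\Omega$ be the set of pairs $(y,z)$ from which $|y(t)-z_1(t)|\le B$ for all $t\ge0$ and all mixed paths. It is closed and forward invariant. By convergence of the fields and relaxation, it contains $(0,z)$ for every limit point $z$ of $E^k(\beta)$ along the chosen subsequence.

**Step 2: An extremal invariant set.** Put

$$w=\sup\{y'-y:(y,z),(y',z)\in\Omega\}\le2B.$$

One of the doses $0$ and $4$ steers $y$ to zero and leaves $y'-y$ unchanged. The admissible triples $(0,y',z)$ form a closed set, which is bounded by (7). The supremum is therefore attained, and

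$$M=\{z:(y,z),(y+w,z)\in\Omega\text{ for some }y\}$$

is nonempty and forward invariant. It has the following property.

$(*)$ *Two mixed paths that steer a point of $M$ to the same endpoint produce the same increment of $y$.*

Indeed, increments $I<I'$ would give two pairs in $\Omega$ over that endpoint with gap $w+I'-I>w$.

**Step 3: A perturbation invisible to the early blocks.** For $0\le i\le m$, define a space of functions on $Q$ by

$$U_i(z)=\operatorname{span}\{1,\phi_1(z,\cdot),\dots,\phi_i(z,\cdot)\}.$$

It depends only on $z_1,\dots,z_i$. The dimensions of $U_i(z)$ and $U_i(z)+\mathbb Ru_\beta$ are bounded and lower semicontinuous in $z$. Choose $z^*\in M$ maximizing the sum of all these dimensions. Each is then constant on $M\cap\mathcal O$ for some neighborhood $\mathcal O$ of $z^*$.

Let $j$ be the least index with $u_\beta\in U_j(z^*)$, or $j=m+1$ if there is none. Since $u_\beta$ is not constant, $j\ge1$.

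Choose a basis of $U_{j-1}(z^*)$ among the listed generators, including $1$. Together with $u_\beta$, these functions have an invertible evaluation matrix on some finite set $Q_0\subset Q$. After shrinking $\mathcal O$, inversion gives a bounded Lipschitz map $\pi:\mathcal O\to\mathbb R^{Q_0}$ such that $\pi(z)$ annihilates the chosen generators at $z$ and

$$\langle\pi(z),u_\beta\rangle=1.$$

For $z\in M\cap\mathcal O$, constancy of dimension implies that $\pi(z)$ annihilates all of $U_{j-1}(z)$.

Let $\mu_0$ be uniform on $Q_0$. Starting at $z^*$, apply the feedback

$$\mu(t)=\mu_0+v(t)\,\pi(z(t)),\qquad0\le t\le\tau.$$

If $\tau$ and $\sup|v|$ are small, the solution remains in $\mathcal O$ and $\mu$ is a mixed path. The solution therefore stays in $M\cap\mathcal O$, and $v$ drops out of the first $j-1$ equations.

If $j=m+1$, the latent trajectory does not depend on $v$, while the increment of $y$ changes by $\int v$. This contradicts $(*)$. Hence $j\le m$, and constancy of dimension gives

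$$u_\beta\in U_j(z)\qquad\text{for all }z\in M\cap\mathcal O.\tag{15}$$

Moreover, $\kappa=\langle\pi(z^*),\phi_j(z^*,\cdot)\rangle$ is nonzero, since otherwise $\pi(z^*)$ would annihilate $u_\beta$.

**Step 4: Reaching a rational point.** Take $v(t)=p(t/\tau)$, where $p$ ranges over a small closed ball around zero in the polynomials of degree less than $j$. Let $e$ be the difference between the resulting solution and the solution for $v=0$.

Both solutions stay within $O(\tau)$ of $z^*$. Thus $\dot e_j=\kappa v+O(\tau)$, while $|\dot e_i-e_{i+1}|\le\sum_{k\le i}|e_k|$ for $i<j$. Lemma 3.1 gives, uniformly in $p$,

$$\tau^{-(j-i+1)}e_i(\tau)=\kappa\int_0^1\frac{(1-s)^{j-i}}{(j-i)!}\,p(s)\,ds+O(\tau),\qquad1\le i\le j.$$

The leading term is a linear isomorphism from these polynomials onto $\mathbb R^j$, and the left side is continuous in $p$. By Brouwer's fixed point theorem, for small $\tau$ the endpoints $(z_1,\dots,z_j)(\tau)$ cover a nonempty open set. One of them is rational.

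By (15), every $u_\beta$ thus belongs to one of the countably many spaces $U_j(z)$ with $j\le m$ and $(z_1,\dots,z_j)\in\mathbb Q^j$. The rational functions $u_\beta$ have distinct poles, so they are linearly independent on $Q$. Each space contains at most $m+1$ of them. This contradicts the uncountability of $[1,2]$. ∎

### A.2 Proof of Proposition 4.5

It suffices to find a nonempty open set of suitable states inside any nonempty open set $\mathcal O$. Shrink $\mathcal O$ so that $H_1,\dots,H_{d_x+1}$ have constant ranks. If $H_1$ has rank zero, the output is locally constant and is represented exactly.

Otherwise, let $k\le d_x$ be the first index with $\operatorname{rank}DH_{k+1}=\operatorname{rank}DH_k$. Then $\operatorname{rank}DH_i\ge i$ for $i\le k$.

Suppose that the $x$-differential of a function $g(x,a)$ vanishes on $\ker DH_i$ throughout $\mathcal O$. By the constant rank theorem, locally $g(x,a)=g(\psi(H_i(x)),a)$, where $\psi$ is a smooth map selecting a point on each local fiber. After a cutoff, this expresses $g$ locally as a uniformly Lipschitz function of $H_i$, continuous in $a$. In particular, $h_{k+1}$ is locally such a function of $H_k$.

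Consider the condition

$$\ker DH_i(x)\subset\ker D_xg_i(x,a)\qquad\text{for all }a\in\mathcal A.\tag{16}$$

If (16) holds throughout $\mathcal O$ for all $i\le k$, then (4) shows that $z=H_k(x)$ locally solves an ObsNODE of finite stiffness. For small $K$ and $T$, all trajectories remain in the neighborhood where this holds.

Otherwise, let $r\le k$ be the first index for which (16) fails somewhere in $\mathcal O$. Since $H_r$ has constant rank, the set of points $x_0$ where it fails is open. At such a point, Assumption 4.1 holds for small $K$ and $T$ by minimality of $r$. Some $g_r(\cdot,a^*)$ has a nonzero derivative along the fiber of $H_r$ through $x_0$, so Assumption 4.2 holds on every ball centered at $x_0$. Finally, $r\le\operatorname{rank}DH_r<d_x$. ∎

### A.3 Implementation by neural networks

Given a model satisfying (3) and a bounded encoder, choose a box containing a neighborhood of all its trajectories, and a box containing $\mathcal A$. An encoder with finite error is automatically bounded, by (7).

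On a fine cubical grid, assign to the node $(z_1,\dots,z_i,a)$ the value $\phi_i(z_1,\dots,z_i,a')$, where $a'$ is a fixed nearest point of $\mathcal A$ to $a$. Interpolate affinely on the Freudenthal triangulation, and extend by clipping each coordinate to its range.

Each partial derivative of the interpolant is a difference quotient along a grid edge. The resulting model therefore has stiffness at most $\sqrt{d_y}\,\Lambda$. As the mesh tends to zero, the interpolants converge uniformly for states in the box and treatments in $\mathcal A$. By Grönwall's inequality, the forecasts converge uniformly over initial states and treatment paths.

Every continuous piecewise affine function with finitely many pieces is a ReLU network (Arora et al., 2018). Theorem 4.3 and Corollary 4.7 therefore remain valid when the $\phi_i$ are required to be ReLU networks.
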